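\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ls}{\log^{*}}

\title{Stable Distributed Compressed Sensing with Fourier Measurements:\\
A Sharp Iterated-Logarithm Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
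Signals with a common support of size $s$ can be recovered stably from $O(s)$ Gaussian measurements each. We show that this fails for Fourier measurements, for every number of sensors and every choice of sampling times, and we determine by how much. For a discrete Fourier transform of prime length $n\ge s^2$ and $m\ge Cs$ samples per sensor, the best lower restricted isometry constant is of order $1/\max\{1,\ls s-\ls(m/s)\}$, where $\ls$ is the iterated logarithm. Thus $O(s)$ samples per sensor have optimal noise amplification $\Theta(\sqrt{\ls s})$. A sampling pattern that is oblivious to the support needs $\Theta(s\ls s)$ points to reach smallest singular value $\sqrt s$, whereas independent uniform sampling needs $\Theta(s\log s)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

How many samples must a sensor take of a signal with $s$ active frequencies, if the sampling times are fixed before the frequencies are known? Let $n$ be prime and consider
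\begin{align}\label{eq:f}
 f(t)=\sum_{\xi\in\T}x_\xi\,e^{2\pi i\xi t/n},\qquad t\in\Z_n,\quad \T\subset\Z_n,\quad |\T|\le s .
\end{align}
Any $2s$ exact samples determine $f$ \cite{CRT}. If the samples are noisy or quantized, one needs more than injectivity: the sampled energy has to control $\|\x\|_2$. For Gaussian measurements this takes of order $s\log(en/s)$ of them, and the logarithm pays for the unknown support.

\emph{Distributed compressed sensing} \cite{Baron} divides this cost among $L$ sensors whose signals have the same support. Each sensor has its own measurement matrix, so the joint matrix is block diagonal; see \cite{EYRW,KBM} for restricted isometry properties of such matrices. For Gaussian blocks, Maly and Palzer \cite{MP} proved a restricted isometry property with $m=O(s)$ rows per block as soon as $L\ge\log(en/s)$, and deduced uniform recovery from one-bit measurements. They motivate the model by Fourier-sparse signals recorded at several locations and by magnetic resonance imaging. In these applications the natural measurements are rows of a Fourier matrix. We ask whether $O(s)$ such measurements per sensor suffice.

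Here a second logarithm appears, which is unrelated to finding the support. For one fixed $\T$, independent uniform sampling times give a well-conditioned system when $m\gtrsim s\log s$ \cite{Rudelson}; see also \cite[Cor.~6.4]{GSSWZ}. Fewer do not suffice for $\T=\{0,\dots,s-1\}$, because $f$ can hide in the largest gap between samples. If the times may depend on $\T$, then $O(s)$ are enough. Nitzan, Olevskii and Ulanovskii \cite{NOU} derived this from the solution of the Kadison--Singer problem \cite{MSS}; see \cite{DKT} for a survey and \cite{Kaemmerer,BGKS} for lattice designs. A distributed system lies between these two cases. Its sampling patterns may be arbitrarily structured, but for every support most of them have to work.

The closest positive result that we know is due to Kapralov \cite{Kapralov}. For $n$ a power of two, he estimates $s$ prescribed Fourier coefficients from $O(s)$ samples whose distribution does not depend on the prescribed set. His guarantee concerns a signal and a perturbation that are fixed before the samples are drawn. It does not bound the smallest singular value, and so it does not cover errors that depend on the sampling pattern.

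On the negative side, Olevskii and Ulanovskii \cite{OU} showed that one set of small density cannot sample stably all spectra of small measure. Their bad spectrum is tailored to the sampling set, so this says nothing about most members of a large family. Huang, Rudelson and Tikhomirov \cite{HRT} recently proved that a broad class of sparse sketches with $O(s)$ rows fail to be oblivious subspace injections in the sense of \cite{CEMT}. Their result concerns sparse matrices, and Fourier matrices are dense. We are not aware of a support-oblivious Fourier sampling scheme with $o(s\log s)$ points and smallest singular value of order $\sqrt s$, nor of a superlinear lower bound for all such schemes.

\subsection{Contribution}

We determine the optimal trade-off between samples and stability up to absolute constants. Put
\begin{align}\label{eq:Lambda}
 \Lambda=\Lambda(s,m)=\max\{1,\ \ls s-\ls(m/s)\}.
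\end{align}
A union of random arithmetic progressions with $m\ge Cs$ points has lower frame bound at least $c/\Lambda$ on every fixed support, with high probability. Conversely, there is one distribution of supports on which \emph{every} pattern with $m$ points has expected lower frame bound at most $C/\Lambda$. The converse assumes no structure or independence, and it allows repeated and weighted samples. Hence the $O(s)$ restricted isometry property of \cite{MP} has no Fourier analogue, however many sensors there are. On the other hand, the oversampling factor $\log s$ can be lowered to $\ls s$.

Random progressions and filters are standard tools for sparse Fourier transforms \cite{GGIMS,HIKP}. The idea of using more and more progressions of decreasing length is taken from \cite{Kapralov}. Our construction lets their number grow like a tower of exponentials and uses a potential function to obtain a spectral bound. The lower bound borrows dual functions from additive combinatorics \cite{GT}, Maurey's empirical method \cite{Pisier}, the sunflower lemma \cite{ER}, Riesz products, and the second moment method for planted distributions.

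\subsection{Outline}

We describe the model in Section~\ref{sec:setup} and state the results in Section~\ref{sec:main}. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and $e_n(t)=e^{2\pi it/n}$. The number $\ls x$ counts how often $\log_2$ must be applied to $x$ to reach a value at most $1$. Bold letters denote vectors and matrices, $\mb 1$ is the all-ones vector, and $|\x|$ is the vector of absolute values. Inequalities between vectors hold entrywise. For $\theta\in\R$, $\|\theta\|$ is the distance to $\Z$. The letters $c,C,C_0$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, $\simeq$ hide such constants.

\section{Problem Setup}\label{sec:setup}

Throughout, $n$ is prime and $2\le s\le n$. The columns $\x_1,\dots,\x_L$ of $\X\in\C^{n\times L}$ are the coefficient vectors of $L$ signals of the form \eqref{eq:f} with a common set $\T$. Sensor $l$ uses a \emph{pattern} $\Omega_l$, that is, a multiset of $m$ elements of $\Z_n$. It reports
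\begin{align}\label{eq:model}
 \y_l=\A^{(l)}\x_l+\mb e_l,\qquad
 \A^{(l)}=\frac1{\sqrt m}\bigl(e_n(\xi t)\bigr)_{t\in\Omega_l,\ \xi\in\Z_n},\qquad \|\mb e_l\|_2\le\eta .
\end{align}
The errors are otherwise arbitrary. Let $\A$ be the block diagonal matrix with blocks $\A^{(l)}$. Following \cite{MP}, let $\set S_{s,L}$ be the set of ensembles with at most $s$ non-zero rows and with columns of equal norm.

For a probability measure $\omega$ on $\Z_n$ and a non-empty set $\T$, the \emph{lower frame bound} is
\[
 \alpha(\omega,\T)=\min\Bigl\{\int|f|^2\,d\omega:\ f\text{ as in \eqref{eq:f}},\ \|\x\|_2=1\Bigr\}.
\]
It lies in $[0,1]$ and decreases as $\T$ grows. We write $\alpha(\Omega,\T)$ if $\omega$ is the empirical measure of a pattern $\Omega$. Then $m\,\alpha(\Omega,\T)$ is the squared smallest singular value of $(e_n(\xi t))_{t\in\Omega,\xi\in\T}$.

\section{Main Results}\label{sec:main}

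We measure the stability of the whole system as follows.

\begin{definition}[Lower restricted isometry constant]
\[
 \beta_s(\A)=\min_{\X\in\set S_{s,L},\ \|\X\|_F=1}\|\A\,\mathrm{vec}(\X)\|_2^2
 =\min_{|\T|=s}\ \frac1L\sum_{l=1}^L\alpha(\Omega_l,\T).
\]
\end{definition}

The two lemmas below contain most of the work. They give matching strategies to the designer of the patterns and to an adversary who chooses the support.

\begin{lemma}[Good patterns]\label{lem:good}
Let $m\ge C_0s$. There is a random pattern $\Omega$, whose law depends only on $n,m,s$, with the following property. For every $\T$ with $|\T|\le s$ we have $\alpha(\Omega,\T)\ge c/\Lambda$, except with probability at most $\min\{10^{-2},\exp(-c(m/s)^{1/6})\}$.
\end{lemma}

\begin{lemma}[Hard supports]\label{lem:hard}
Let $n\ge s^2$ and $m\ge1$. There is a random set $\T$ with $|\T|\le s$, whose law depends only on $n,m,s$, such that
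\[
 \E\alpha(\omega,\T)\le C/\Lambda
\]
for every probability measure $\omega$ on $\Z_n$ with at most $m$ atoms.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $n\ge s^2$ and $m\ge C_0s$.
\begin{enumerate}
\item[(a)] For every $L$ and all patterns $\Omega_1,\dots,\Omega_L$, we have $\beta_s(\A)\le C/\Lambda$.
\item[(b)] Let $L\ge Cs\log(en/s)$ and draw the patterns independently as in Lemma~\ref{lem:good}. With probability at least $1-e^{-cL}$, every $\T$ with $|\T|\le s$ satisfies $\alpha(\Omega_l,\T)\ge c/\Lambda$ for at least $0.9L$ indices $l$. In particular, $\beta_s(\A)\simeq1/\Lambda$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal recovery error]\label{cor:rec}
Let $n\ge s^2$ and $m\ge2C_0s$.
\begin{enumerate}
\item[(a)] For every $L$ and all patterns there is a set $\T$ of size $s$ on which every decoder, even one that knows $\T$, fails as follows. For some $\X\in\set S_{s,L}$ supported in $\T$ and some errors as in \eqref{eq:model}, it has $\|\hat\x_l-\x_l\|_2\ge c\eta\sqrt\Lambda$ for at least $0.9L$ indices $l$.
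\item[(b)] If $L\ge Cs\log(en/s)$, there are patterns for which the following holds for all $\X$ with at most $s$ non-zero rows and all errors as in \eqref{eq:model}. Every $\hat\X$ with at most $s$ non-zero rows and $\max_l\|\y_l-\A^{(l)}\hat\x_l\|_2\le\eta$ satisfies $\|\hat\x_l-\x_l\|_2\le C\eta\sqrt\Lambda$ for at least $0.9L$ indices $l$.
\end{enumerate}
\end{corollary}

The same law holds in continuous time. For $\Omega\subset\R/\Z$ and $\T\subset\Z$, define $\alpha(\Omega,\T)$ using the polynomials $\sum_{\xi\in\T}x_\xi e^{2\pi i\xi t}$.

\begin{corollary}[Trigonometric polynomials]\label{cor:circle}
For $m\ge C_0s$,
\[
 \sup\ \inf_{\T\subset\Z,\ |\T|=s}\E\alpha(\Omega,\T)\simeq1/\Lambda ,
\]
where the supremum runs over all distributions of $m$-point multisets $\Omega\subset\R/\Z$.
\end{corollary}

\begin{remark}
$(i)$ Suppose we require that, for each support, $90\%$ of the unnormalized Fourier submatrices have smallest singular value at least $\sqrt s$. Gaussian matrices and support-dependent patterns reach this value with $O(s)$ rows. By Theorem~\ref{thm:main}, the condition for oblivious patterns is $m\gtrsim s\Lambda(s,m)$. Since $\Lambda\simeq\ls s$ for $m\lesssim s\ls s$, the least possible $m$ is of order $s\ls s$.

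$(ii)$ Oversampling by the $r$-fold logarithm of $s$ gives $\beta_s(\A)\simeq1/r$ for large $s$. For example, $s\log\log\log s$ samples per sensor give constant stability. Conversely, constant stability requires oversampling by at least some fixed iterate of the logarithm.

$(iii)$ The Gaussian result of \cite{MP} gives $(1-\delta)\|\X\|_F\le\|\theta\A\,\mathrm{vec}(\X)\|_1\le(1+\delta)\|\X\|_F$ on $\set S_{s,L}$, for a suitable scaling $\theta$. Suppose Fourier blocks satisfied this. An ensemble with one non-zero row shows $\theta\sqrt{mL}\le1+\delta$, and Cauchy--Schwarz then gives $\beta_s(\A)\ge(1-\delta)^2/(1+\delta)^2$. For fixed $\delta<1$ and $m=O(s)$, this is impossible when $s$ is large.

$(iv)$ If the signals are bounded by one and the real and imaginary parts of the samples are rounded to $b$ bits, then $\eta\lesssim2^{-b}$. Corollary~\ref{cor:rec}(b) gives error $O(2^{-b}\sqrt{\ls s})$ from $O(sb)$ bits per sensor. The matching lower bound is for errors bounded in $\ell_2$; we do not claim it for rounding errors.

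$(v)$ The condition on $L$ is used only to treat all supports at once. Lemma~\ref{lem:good} applies to a single sensor, and least squares is a stable decoder once the support has been identified.
\end{remark}

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:prog} and \ref{sec:good} prove Lemma~\ref{lem:good}. Sections~\ref{sec:scale} and \ref{sec:hard} prove Lemma~\ref{lem:hard}. These two parts are independent, and each has its own auxiliary notation. The remaining statements are deduced in Section~\ref{sec:rest}.

\subsection{Properties of a Random Progression}\label{sec:prog}

Fix $\T$ and an integer $1\le B<n$. Draw $\sigma\in\Z_n$ uniformly and sample $f$ at $\sigma u$ for $|u|<B$. We call this a \emph{progression of width $B$}. Define the non-negative matrix $\mb K\in\R^{\T\times\T}$ by $K_{aa}=0$ and
\[
 K_{ab}=\sum_{|u|<B}\frac{B-|u|}{B^2}\,e_n((b-a)\sigma u)
 =\Bigl|\frac1B\sum_{u=0}^{B-1}e_n((b-a)\sigma u)\Bigr|^2\qquad(a\ne b).
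\]
The first expression gives $\E K_{ab}=1/B$ for $a\neq b$. It also shows that
\begin{align}\label{eq:z}
 z_a:=\sum_{|u|<B}\frac{B-|u|}{B^2}f(\sigma u)e_n(-a\sigma u)=x_a+(\mb K\x)_a .
\end{align}

\begin{lemma}\label{lem:prog}
Suppose that $\set A\subset\T$ satisfies $\sum_{b\in\set A}K_{ab}\le1/4$ for all $a\in\set A$. Then
\[
 \max_{b\in\T}\sum_{a\in\set A}K_{ab}\le6
 \qquad\text{and}\qquad
 \sum_{a\in\set A}|z_a|^2\le\frac5{4B}\sum_{|u|<B}|f(\sigma u)|^2 .
\]
\end{lemma}

\begin{proof}
Let $a\ne b$ and $\theta=(b-a)\sigma/n$. We have $K_{ab}\le\min\{1,(2B\|\theta\|)^{-2}\}$, and $K_{ab}\ge4/\pi^2>1/4$ if $\|\theta\|\le1/(2B)$. Hence the points $a\sigma/n$, $a\in\set A$, are $1/(2B)$-separated on the circle. The first sum is therefore at most $2(1+\sum_{i\ge1}i^{-2})<6$.

With respect to the weights $(B-|u|)/B^2\le1/B$, the functions $u\mapsto e_n(a\sigma u)$, $a\in\set A$, have Gram matrix $\mb I+\mb K_{\set A\set A}$. Its norm is at most $5/4$, which gives the second claim.
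\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}\label{sec:good}

If $m\ge n$, sample every point at least $\lfloor m/n\rfloor$ times; then $\alpha\ge1/2$. So assume $m<n$.

The construction has $J\lesssim\Lambda$ stages. Each stage resolves all but an exponentially small fraction of the remaining frequencies. Frequencies resolved earlier still leak into later estimates. We control this by giving each frequency a price, which rises whenever it leaks.

\paragraph{The pattern.}
Put
\[
 r_1=\Bigl\lfloor\Bigl(\frac m{10^6s}\Bigr)^{1/12}\Bigr\rfloor,\qquad r_{j+1}=2^{r_j},\qquad u_j=s\Bigl(\frac{r_1}{r_j}\Bigr)^{12},
\]
and let $J$ be the last index with $u_J\ge1$. The choice of $C_0$ makes $r_1$ as large as we wish. We have $\ls r_J=\ls r_1+J-1$, $r_J\le\max\{r_1,s\}^2$ and $\ls r_1\ge\ls(m/s)-1$. Hence $J\lesssim\Lambda$.

Stage $j\in[J]$ consists of $R_j=r_j^3$ progressions of width
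\[
 B_j=\Bigl\lfloor\frac{m}{4R_j}\max\{2^{-j},1/J\}\Bigr\rfloor .
\]
All progressions are independent. They use at most $m$ samples, and we add arbitrary ones to reach $m$. Since $2^j\le r_j$ and $r_j^{12}\le m/10^6$, we have $B_j\ge1$. Thus $m_j=R_jB_j$ satisfies
\begin{align}\label{eq:budget}
 m_j\ge\frac m8\max\{2^{-j},1/J\},\qquad
 \frac{r_j^8u_j}{m_j}\le\frac{8\cdot2^j}{10^6r_j^4}\le10^{-5}2^{-j}.
\end{align}
Let $Y_j$ be the sum of $|f|^2$ over the samples of stage $j$.

\paragraph{The invariant.}
Before stage $j$ we will have the following objects, none of which depends on $\x$:
\begin{itemize}
\item a set $\set U\subset\T$ of unresolved frequencies, with $|\set U|\le u_j$;
\item a non-negative matrix $\mb Z\in\R^{\T\times\set U}$ with column sums at most $r_j$ and $Z_{aa}\ge1$ for $a\in\set U$;
\item prices $p_b\ge1$ for $b\in\T$, whose sum we call $P$.
\end{itemize}
For every $\x\in\C^\T$ there will also be a vector $\mb g\ge0$ with
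\begin{align}\label{eq:inv}
 |\x|\le\mb g+\mb Z|\x_{\set U}| .
\end{align}
Its potential is $\Phi=\sum_bg_b^2/p_b$. Initially $\set U=\T$, $\mb Z=\mb I$, $\mb p=\mb 1$ and $\mb g=0$. We verify below that $P\le2s$ at all times. Within a stage we drop the index $j$ from $r,u,R,B$.

\paragraph{Resolving frequencies.}
Reveal the progressions of the stage in $R$ rounds, and let $\mb K_i$ be the matrix of round $i$. This round \emph{accepts} $a\in\set U$ if, with the current prices,
\begin{align}\label{eq:accept}
 (\mb K_i\mb Z\mb 1)_a\le8ru/B\qquad\text{and}\qquad(\mb K_i\mb p)_a\le8P/B .
\end{align}
By Markov's inequality this has probability at least $3/4$, given the past. Let $\set A_i$ be the accepted set. Since $\mb Z\mb 1\ge1$ on $\set U$ and $8ru/B\le1/4$, Lemma~\ref{lem:prog} applies to $\set A_i$. Now update
\begin{align}\label{eq:price}
 p_b\leftarrow p_b(1+\kappa_{ib}),\qquad\kappa_{ib}=\sum_{a\in\set A_i}(\mb K_i)_{ab}\le6 .
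\end{align}
By \eqref{eq:accept}, this multiplies $P$ by at most $1+8u/B$. By \eqref{eq:budget}, all $R$ rounds together multiply $P$ by at most $\exp(10^{-4}2^{-j})$.

For $a\in\set U$ let $\gamma_i(a)=\sum_{a'\in\set A_i}(\mb K_i\mb Z)_{a'a}$. This lies in $[0,6r]$ and has conditional mean at most $ur/B$. So $\exp(\gamma_i(a)/(6r))$ has conditional mean at most $e^{u/B}$. Call $a$ \emph{resolved} if it is accepted in at least $R/2$ rounds and $\sum_i\gamma_i(a)\le R/4$. By the Azuma--Hoeffding and Markov inequalities, $a$ remains unresolved with probability at most
\[
 e^{-R/8}+e^{Ru/B-R/(24r)}\le3e^{-r^2/24}.
\]
Let $\set R$ be the set of resolved frequencies and $\set U'=\set U\setminus\set R$. Then $|\set U'|\le u_{j+1}$ except with probability at most $3\cdot2^{12r}e^{-r^2/24}\le e^{-r^2/30}$. The sum of these probabilities over all stages obeys the bound in the lemma. From now on we assume that no stage fails.

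\paragraph{Estimating the resolved coefficients.}
For $a\in\set R$, average over the rounds that accept $a$. Let $\zeta_a$ be the average of $|z_a|$, and let row $a$ of $\mb E\in\R^{\set R\times\T}$ be the average of row $a$ of $\mb K_i$. By \eqref{eq:z} and \eqref{eq:inv},
\begin{align}\label{eq:resolved}
 |\x_{\set R}|\le\mb h+\mb V|\x_{\set U}|,\qquad\mb h=\boldsymbol\zeta+\mb E\mb g,\quad\mb V=\mb E\mb Z .
\end{align}
The row sums of $\mb V$ are at most $8ru/B$. The sum of column $a$ is at most $(2/R)\sum_i\gamma_i(a)$. This is at most $12r$ in general and at most $1/2$ for $a\in\set R$. Schur's test gives
\begin{align}\label{eq:V}
 \|\mb V\|_{2\to2}^2\le96r^2u/B\le2^{-j}/4 .
\end{align}

By Lemma~\ref{lem:prog}, $\|\boldsymbol\zeta\|_2^2\le5Y_j/(2m_j)$. Write $p_{ib}$ for the price of $b$ before round $i$, and $\tilde\Phi$ for the potential of $\mb g$ after all $R$ price updates. Cauchy--Schwarz and \eqref{eq:accept} give
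\[
 (\mb E\mb g)_a^2\le\frac{16s}B\cdot\frac2R\sum_{i:\,a\in\set A_i}\sum_b(\mb K_i)_{ab}\frac{g_b^2}{p_{ib}} .
\]
By \eqref{eq:price}, $\kappa_{ib}/p_{ib}\le7(1/p_{ib}-1/p_{i+1,b})$. Summing over $a$ and telescoping yields $\|\mb E\mb g\|_2^2\le224s(\Phi-\tilde\Phi)/m_j$. With $v_j=896s/m_j$ we conclude that
\begin{align}\label{eq:h}
 2\|\mb h\|_2^2/v_j\le Y_j/s+\Phi-\tilde\Phi .
\end{align}

\paragraph{Restoring the invariant.}
By the Neumann series, $(\mb I-\mb V_{\set R\set R})^{-1}$ is non-negative with column sums at most $2$. Hence $\mb W=\mb Z_{\T\set R}(\mb I-\mb V_{\set R\set R})^{-1}$ is non-negative with column sums at most $2r$. Solving \eqref{eq:resolved} for $|\x_{\set R}|$ shows that \eqref{eq:inv} holds for $\set U'$ with
\[
 \mb g'=\mb g+\mb W\mb h,\qquad\mb Z'=\mb Z_{\T\set U'}+\mb W\mb V_{\set R\set U'} .
\]
The column sums of $\mb Z'$ are at most $r+24r^2\le r_{j+1}$, and $Z'_{aa}\ge1$ on $\set U'$.

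Finally put $\mb p'=\mb p+2rv_j\mb W\mb 1$. This adds at most $4r^2v_ju\le0.04\cdot2^{-j}s$ to $P$. Over all stages we therefore have $P\le1.04\,e^{10^{-4}}s\le2s$, as claimed. By Cauchy--Schwarz,
\[
 \frac{(g_b')^2}{p_b'}\le\frac{g_b^2}{p_b}+\frac1{2rv_j}\sum_aW_{ba}h_a^2 .
\]
So the new potential satisfies $\Phi'\le\tilde\Phi+\|\mb h\|_2^2/v_j$. Together with \eqref{eq:h} this gives
\begin{align}\label{eq:pot}
 \Phi'+\|\mb h\|_2^2/v_j\le\Phi+Y_j/s .
\end{align}

\paragraph{Summing over the stages.}
Since $u_{J+1}<1$, the resolved sets partition $\T$. Let $\mb h_j$ be the vector $\mb h$ of stage $j$. By \eqref{eq:resolved} and \eqref{eq:V}, $\|\x\|_2^2\le2\sum_j\|\mb h_j\|_2^2+\|\x\|_2^2/2$. The initial potential is zero, so \eqref{eq:pot} and \eqref{eq:budget} give
\[
 \|\x\|_2^2\le4\sum_j\|\mb h_j\|_2^2\le\frac{4\max_jv_j}s\sum_jY_j\lesssim\frac Jm\sum_{t\in\Omega}|f(t)|^2 .
\]
The event of success does not depend on $\x$. Hence $\alpha(\Omega,\T)\gtrsim1/J\gtrsim1/\Lambda$. \qed

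\subsection{Properties of an Arbitrary Pattern at One Scale}\label{sec:scale}

We first explain the plan. The points of a pattern are divided into structured, unstructured and intermediate ones, according to how many additive quadruples contain them. A short window in time sees only boundedly many unstructured points, and these satisfy no additive relations of length four. We construct a polynomial that is concentrated in such a window and nearly vanishes on both the structured and the unstructured points. We then show that its frequencies can be hidden in a random support that does not depend on the pattern. Only the intermediate points see this polynomial. There are of order $\Lambda$ scales with disjoint intermediate sets, so a typical scale has few such points.

\paragraph{Parameters.}
A \emph{scale} is an integer $H$ larger than a suitable absolute constant. Put
\begin{gather*}
 k=H^{10},\qquad M=H4^{H^2},\qquad B=2^{2^{2k}},\qquad j=k(M+1)B,\qquad N=H^9j,\\
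 D=N^{3k},\qquad Q=H^2D^j,\qquad R=4(D+1)!\,(Q+2D^2)^{D+1},\qquad H^+=2^{2^{2^{2^H}}}.
\end{gather*}
All parameters except $H^+$ are at most triply exponential in a power of $H$. In particular,
\begin{align}\label{eq:Hplus}
 (HR^2N^3)^2\le H^+ .
\end{align}
We assume
\begin{align}\label{eq:range}
 H^+\le s\le m\le Hs,\qquad n\ge s^2 .
\end{align}
Let $\ell=\lfloor(s/(16j))^{1/3}\rfloor$ and $q=\ell^3$. Then $q\ge s/(128j)$, and so
\begin{align}\label{eq:mq}
 H^6m/q\le N/H .
\end{align}

\paragraph{The random support.}
Equip $\Gamma=\Z_n\times\R/\Z$ with its Haar probability measure. For $a=(\xi,\theta)\in\Gamma$ write $\xi(a)=\xi$ and $a(t)=e^{2\pi i\theta}e_n(\xi t)$. The characters of $\Gamma$ are indexed by $\Z_n\times\Z$, and $a\mapsto a(t)$ has index $(t,1)$. Draw $\lambda\in\Z_n^3$ and $a_1,\dots,a_{2j}\in\Gamma$ independently and uniformly, and set
\begin{align}\label{eq:T}
 \T_H=\bigl\{\xi(a_i)+\iota\cdot\lambda:\ i\in[2j],\ \iota\in\{0,\dots,2\ell-2\}^3\bigr\}.
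\end{align}
This list has at most $16jq\le s$ entries. A coincidence between entries requires one of at most $4j^2\cdot64q$ non-trivial linear equations to hold. So the entries are distinct except with probability at most $256j^2q/n\le1/H$.

\paragraph{The three kinds of points.}
Fix a set $\Omega\subset\Z_n$ of size $m$ and a probability measure $\omega$ on it. Define the dual function
\[
 u(t)=m^{-2}\,\bigl|\{(t_1,t_2,t_3)\in\Omega^3:\ t_1+t_2-t_3=t\}\bigr| .
\]
It satisfies $0\le u\le1$ and $\sum_tu(t)=m$. By Parseval's identity, its Fourier coefficients obey
\begin{align}\label{eq:wiener}
 \sum_\xi|\hat u(\xi)|=\frac1{nm^2}\sum_\xi\Bigl|\sum_{t\in\Omega}e_n(\xi t)\Bigr|^3\le1 .
\end{align}
The structured points are those with $u\ge1/H$. Put
\[
 \Omega_0=\{t\in\Omega:u(t)<1/H^+\},\qquad
 \varepsilon=\frac1H+\omega\bigl(\{1/H^+\le u<1/H\}\bigr),\qquad
 v=(1-u)^{H^2}.
\]
Then $0\le v\le1$. Moreover, $v\le e^{-H}$ on the structured points and $1-v\le H^2/H^+$ on $\Omega_0$.

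\paragraph{Windows.}
For $y\in\Z_n^3$ let
\[
 \chi_y(t)=q^{-1/2}\sum_{\iota\in\{0,\dots,\ell-1\}^3}e_n\bigl(\iota\cdot(t\lambda-y)\bigr),\qquad\nu_y=|\chi_y|^2 .
\]
A set $\set A\subset\Z_n$ is a \emph{Sidon set} if the differences $t-t'$ of ordered pairs of distinct elements are all different. Let $\Sigma(\set A)\subset\Z_n\times\Z$ consist of all sums of at most $k$ terms of the form $\pm(t,1)$ or $(t-t',0)$, with $t,t'\in\set A$. It is symmetric and contains $0$, and $|\Sigma(\set A)|\le D$ if $|\set A|=N$. A symmetric set $\set Z\ni0$ \emph{avoids} $\set A$ if
\[
 (t,1)\notin\set Z\quad\text{and}\quad(t-t',0)\notin\set Z-\set Z\qquad\text{for all distinct }t,t'\in\set A .
\]

\begin{lemma}[Many unrelated windows]\label{lem:windows}
With probability $1-O(1/H)$ over $\lambda$, there are $y_1,\dots,y_Q\in\Z_n^3$, Sidon sets $\set A_1,\dots,\set A_Q$ of size $N$, and a set $\set Z$ avoiding all of them, such that $\Sigma(\set A_i)\cap\Sigma(\set A_{i'})=\set Z$ for $i\ne i'$ and
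\begin{align}\label{eq:cost}
 \int\nu_{y_i}\Bigl(|v-1_{\set A_i}|^2+\frac1H\Bigr)d\omega\lesssim\varepsilon\qquad(i\in[Q]).
\end{align}
\end{lemma}

\begin{proof}
Draw $R$ independent uniform values of $y$. To each we attach the \emph{cell}
\[
 \set C_y=\{t\in\Omega_0:\ \nu_y(t)\ge q/H^6\}.
\]

\emph{Step 1: many cells are admissible.}
Fix $\lambda$ and $t$. As a function of $y$, $\nu_y(t)$ is a product of three independent copies of the Fej\'er kernel $F(\tau)=\ell^{-1}|\sum_{i=0}^{\ell-1}e_n(i\tau)|^2$, which has mean one. If $\nu_y(t)<q/H^6$, one factor is below $\ell/H^2$. Comparison with an integral gives
\[
 \E\bigl[\nu_y(t)1_{\{\nu_y(t)<q/H^6\}}\bigr]
 \le\frac3n\sum_{\tau\in\Z_n}\min\Bigl\{\frac\ell{H^2},\frac1{4\ell\|\tau/n\|^2}\Bigr\}\le\frac9H .
\]
With the bounds on $v$, this shows that $\int\nu_y(|v-1_{\set C_y}|^2+1/H)\,d\omega$ has mean $O(\varepsilon)$. Also $\E|\set C_y|\le H^6m/q\le N/H$. Call $y$ admissible if the integral is at most four times its mean and $|\set C_y|\le N$. This has probability at least $1/2$. By Chebyshev's inequality, at least $R/4$ of the draws are admissible, except with probability at most $4/R$.

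\emph{Step 2: no difference is repeated.}
Now let $\lambda$ be random as well, and put $\delta=1/H^+$. The number of solutions of $t_1+t_2-t_3=t_4$ in $\Omega_0$ is at most $m^2\sum_{t\in\Omega_0}u(t)\le\delta m^3$.

Two given draws have intersecting cells with probability at most $m(H^6/q)^2\le N^2/m$. For $t_1\ne t_2$, any $t_3$, and independent $y,y'$, the vectors $t_1\lambda-y$, $t_2\lambda-y$ and $t_3\lambda-y'$ are independent and uniform. So two given cells have a common non-zero difference with probability at most $\delta m^3(H^6/q)^3\le\delta N^3$.

If a cell is not a Sidon set, then, since $n$ is odd, it contains distinct points $t_1,t_2,t_3$ with $t_1+t_2-t_3\in\Omega_0$. The Fourier coefficients of $F$ lie in $[0,1]$ and vanish outside $(-\ell,\ell)$. Expanding the kernels therefore gives
\[
 \E\nu_y(t_1)\nu_y(t_2)\nu_y(t_3)\le G^3,
\]
where $G$ is the number of integer pairs $(i_1,i_2)\in(-\ell,\ell)^2$ with
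\begin{align}\label{eq:rel}
 i_1t_1+i_2t_2-(i_1+i_2)t_3=0\quad\text{in }\Z_n .
\end{align}
The determinant of two solutions vanishes modulo $n>2\ell^2$, and hence in $\Z$. Thus either $G=1$, or all solutions are multiples of a primitive one. In the latter case $G\le3\ell/h$, where $h=\max\{|i_1|,|i_2|\}$ for the primitive solution.

Because the three points are distinct, all three coefficients of a non-zero solution of \eqref{eq:rel} are invertible modulo $n$. For fixed such coefficients, H\"older's inequality bounds the number of triples in $\Omega_0$ satisfying \eqref{eq:rel} by
\[
 \frac1n\sum_\xi\Bigl|\sum_{t\in\Omega_0}e_n(\xi t)\Bigr|^3\le(m\cdot\delta m^3)^{1/2}=\sqrt\delta\,m^2 .
\]
Consequently a given cell fails to be a Sidon set with probability at most
\[
 \Bigl(\frac{H^6}q\Bigr)^3\Bigl(\delta m^3+\sum_{h\ge1}8h\Bigl(\frac{3\ell}h\Bigr)^3\sqrt\delta\,m^2\Bigr)\lesssim\sqrt\delta\,N^3 .
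\]
The window has three factors so that this series converges. By \eqref{eq:Hplus} and \eqref{eq:range}, with probability $1-O(1/H)$ the $R$ cells are disjoint Sidon sets, and no two have a common non-zero difference.

\emph{Step 3: padding and selection.}
Enlarge every admissible cell to size $N$ by adding points outside $\Omega$, one at a time, while keeping the properties of Step 2. At most $m+3RN^3<n$ points are forbidden at each step. The integral in Step 1 does not change, so \eqref{eq:cost} holds for the enlarged sets $\set A$.

The sunflower lemma \cite{ER} states that among more than $d!\,(r-1)^d$ distinct sets of size $d$ there are $r$ whose pairwise intersections are all equal. Pad each $\Sigma(\set A)$ to size $D+1$ with dummy elements of its own, and apply the lemma to at least $R/4$ sets. We obtain $Q+2D^2$ sets $\set A$ for which all pairwise intersections of the $\Sigma(\set A)$ equal one set $\set Z$. It is symmetric, contains $0$, and has at most $D$ elements. Every point and every non-zero difference belongs to at most one $\set A$. So after we discard at most $D+D^2$ of these sets, $\set Z$ avoids the rest.
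\end{proof}

\paragraph{Riesz products.}
For a Sidon set $\set A$ of size $N$ and $\mb b=(b_1,\dots,b_k)\in\Gamma^k$, define
\[
 \psi(a)=\frac12\Bigl|1+\frac1{\sqrt N}\sum_{t\in\set A}a(t)\Bigr|^2-1,\qquad
 \rho_{\set A,\mb b}(a)=\prod_{h=1}^k\bigl(1+\psi(a-b_h)\bigr).
\]
Then $0\le\rho_{\set A,\mb b}\le(2N)^k$, and its Fourier transform is supported in $\Sigma(\set A)$.

\begin{lemma}\label{lem:riesz}
Let $\mb b$ be uniform and $\rho=\rho_{\set A,\mb b}$.
\begin{enumerate}
\item[(a)] For every $t\in\Z_n$,
\[
 \E\Bigl|\int\rho(a)a(t)\,da-\frac{1_{\set A}(t)}{2\sqrt N}\sum_{h=1}^kb_h(t)\Bigr|^2\le\frac{2^k}{N^2}.
\]
\item[(b)] Put $S(z)=\E|\hat\rho(z)-1_{\{z=0\}}|^2$. If $\set Z$ avoids $\set A$, then $\sum_{z\in\set Z}S(z)\le2^k/N$, and $S(z)\le2^k/N^2$ for $z\in\set Z\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=|\hat\psi|^2$. It equals $1/(4N)$ at the points $\pm(t,1)$ and $1/(4N^2)$ at the points $(t-t',0)$, for distinct $t,t'\in\set A$. It vanishes elsewhere, in particular at $0$, and its total mass is below one. Expand the product defining $\rho$. Orthogonality in $\mb b$ gives
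\[
 S=\sum_{r=1}^k\binom kr\sigma^{*r},
\]
where the $r$-th term comes from the products of $r$ factors $\psi$.

By the Sidon property, each $z\ne0$ has at most two representations as an ordered sum of two points $\pm(t,1)$. Hence
\[
 \sigma^{*2}(z)\le\frac2{16N^2}+\frac2{4N^2}=\frac5{8N^2}\qquad(z\ne0).
\]
Also $\sigma^{*2}(0)\le1/(4N)$. It follows that $\sigma^{*3}\le1/(16N^2)+5/(8N^2)\le N^{-2}$ everywhere, and the same bound holds for higher powers. So the terms with $r\ge2$ contribute at most $2^k/N^2$ at each $z\ne0$. Since $\int\psi(a-b_h)a(t)\,da=1_{\set A}(t)b_h(t)/(2\sqrt N)$, this proves (a). It also proves the second claim in (b), because $\sigma$ vanishes on $\set Z$.

A translate of $\set Z$ contains at most one point $(t,1)$ and at most one point $-(t,1)$ with $t\in\set A$. For each $t'\in\set A$ it contains at most one point $(t-t',0)$. So $\sigma$ gives it mass at most $1/N$. Then every $\sigma^{*r}$ gives $\set Z$ mass at most $1/N$, which completes (b).
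\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{sec:hard}

We keep the notation of Section~\ref{sec:scale} and first treat a single scale.

\begin{lemma}\label{lem:onescale}
Under \eqref{eq:range}, we have $\E\alpha(\omega,\T_H)\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
Put $w=1-v$. By \eqref{eq:wiener}, $\sum_\xi|\hat w(\xi)|\le2^{H^2}$. Since $0\le w\le H^2u$, also $|\hat w(\xi)|\le H^2m/n$. Add a constant to $2^{-H^2}|\hat w|$ to obtain a probability distribution $p$ on $\Z_n$. Then $p\le2m/n$, and
\begin{align}\label{eq:maurey}
 w(t)=\sum_\xi p(\xi)\gamma(\xi)e_n(\xi t)\qquad\text{for some }\gamma\text{ with }|\gamma|\le2^{H^2}.
\end{align}
Given $\lambda$, let $d$ be the density on $\Gamma$ of $(\xi-\iota\cdot\lambda,\theta)$. Here $\xi\sim p$, the variables $\iota\in\{0,\dots,\ell-1\}^3$ and $\theta$ are uniform, and all three are independent. The quantity $\int d^2$ is $n$ times the collision probability of $\xi-\iota\cdot\lambda$. Distinguishing equal and different values of $\iota$, we see that its mean over $\lambda$ is at most $2m/q+1\le N/H$.

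Since $\alpha\le1$, we may discard events of probability $O(1/H)$. We therefore fix a $\lambda$ for which $\int d^2\le N$ and the conclusion of Lemma~\ref{lem:windows} holds. We also fix the objects provided by that lemma.

\emph{Step 1: a planted distribution.}
Call $\mb b\in\Gamma^k$ \emph{good} for $i\in[Q]$ if $\rho=\rho_{\set A_i,\mb b}$ satisfies
\begin{align}\label{eq:goodb}
 \sum_{z\in\set Z}|\hat\rho(z)-1_{\{z=0\}}|^2\le H2^k/N .
\end{align}
By Lemma~\ref{lem:riesz}(b), a uniform $\mb b$ is good with probability at least $1-1/H$. For good $\mb b$ we have $\hat\rho(0)\in[1/2,3/2]$, and we define the probability density $\tilde\rho_{i,\mb b}=\rho/\hat\rho(0)$. Otherwise we put $\tilde\rho_{i,\mb b}=1$. In both cases $\tilde\rho_{i,\mb b}\le D$.

Generate $a_1,\dots,a_{2j}$ in the following new way.
\begin{enumerate}
\item Draw $i\in[Q]$ and \emph{roots} $b_1,\dots,b_k\in\Gamma$ independently and uniformly.
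\item Give each root $b_h$ the $M$ \emph{leaves} $b_h+(\xi_{h\mu}-\iota_{h\mu}\cdot\lambda,\theta_{h\mu})$, $\mu\in[M]$. The increments are independent and drawn as in the definition of $d$. A root and its leaves form a \emph{star}.
\item Divide the first $j$ positions into $k(M+1)$ blocks of length $B$, one for each root and each leaf. Put each of these at a uniform position in its block. Fill the other positions with independent uniform elements.
\item Draw $a_{j+1},\dots,a_{2j}$ independently with density $\tilde\rho_{i,\mb b}$.
\end{enumerate}

\emph{Step 2: the planted distribution is almost uniform.}
Its density $\set L$ on $\Gamma^{2j}$ is the average, over $i$ and the positions, of
\[
 \Pi\cdot\prod_{l=1}^j\tilde\rho_{i,\mb b}(a_{j+l}),\qquad\Pi=\prod_{\text{leaves}}d(\text{leaf}-\text{its root}),
\]
where roots and leaves are read from the chosen positions. Let primes refer to a second, independent choice of $i$ and of the positions. With $a_1,\dots,a_j$ uniform,
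\begin{align}\label{eq:second}
 \int\set L^2=\E\bigl[\Pi\,\Pi'(1+\Delta)^j\bigr],\qquad
 1+\Delta=\int\tilde\rho_{i,\mb b}\,\tilde\rho_{i',\mb b'} .
\end{align}

We first bound the effect of shared positions. Suppose the two choices for one star agree in exactly $r\ge1$ blocks. Then the factors of $\Pi\Pi'$ belonging to this star have mean at most $N^{r-1}$. Indeed, leaves that are not shared integrate to one. If the root is shared, each of the $r-1$ shared leaves gives $\int d^2\le N$. If it is not, each of the $r$ shared leaves gives the autocorrelation of $d$ at the difference of the two roots. This function is at most $N$ and has mean one.

Agreement in $r$ given blocks has probability $B^{-r}$, and
\[
 \sum_{r\ge1}\binom{M+1}rB^{-r}N^{r-1}\le\frac{(1+H^9k(M+1))^{M+1}}N=:\vartheta .
\]
Different stars are independent, and a star without shared positions contributes mean one. If $\set O$ is the event that some position is shared, the choice of $B$ gives
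\begin{align}\label{eq:overlap}
 \E[\Pi\,\Pi'1_{\set O}]\le(1+\vartheta)^k-1\le N^{-1/2},\qquad\E[\Pi\,\Pi']\le2 .
\end{align}
The case $i=i'$ thus contributes at most $2D^j/Q=2/H^2$ to \eqref{eq:second}.

Now let $i\ne i'$. We have $\Delta=0$ unless $\mb b$ and $\mb b'$ are both good. If they are, write $\rho=\rho_{\set A_i,\mb b}$ and $\rho'=\rho_{\set A_{i'},\mb b'}$. Their Fourier supports meet only in $\set Z$, so
\[
 \Delta=\frac1{\hat\rho(0)\hat\rho'(0)}\sum_{z\in\set Z\setminus\{0\}}\hat\rho(z)\overline{\hat\rho'(z)} .
\]
By \eqref{eq:goodb} and Cauchy--Schwarz, $j|\Delta|\le4jH2^k/N\le2^k$. By \eqref{eq:overlap}, the event $\set O\cap\{i\ne i'\}$ contributes at most $e^{2^k}N^{-1/2}$.

Outside $\set O$, all leaves integrate to one, and $\mb b,\mb b'$ are independent and uniform. The law of $\mb b$ is invariant under a common translation of its entries, so $\E\hat\rho(z)\overline{\hat\rho(z')}=0$ for $z\ne z'$. Lemma~\ref{lem:riesz}(b) then gives
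\[
 \E\Delta^2\le16\sum_{z\in\set Z\setminus\{0\}}S(z)S'(z)\le16\cdot4^kN^{-3}.
\]
Since $(1+\Delta)^j\le1+e^{2^k}j|\Delta|$ and $j\le N$, this case contributes at most $1+4\cdot2^ke^{2^k}N^{-1/2}$.

As $N\ge2^{2^{2k}}$, the three contributions give $\int\set L^2\le1+3/H^2$. The planted and the uniform distribution are therefore at total variation distance at most $1/H$. It suffices to bound $\E\alpha(\omega,\T_H)$ under the planted one.

\emph{Step 3: a polynomial that the pattern barely sees.}
Condition on $i$, and write $\set A=\set A_i$, $y=y_i$ and $\rho=\rho_{\set A,\mb b}$. Define $f=\chi_y\,(g_1-g_2)$, where
\begin{align*}
 g_1(t)&=\frac1{\sqrt k}\sum_{h=1}^kb_h(t)\Bigl(1-\frac1M\sum_{\mu=1}^M\gamma(\xi_{h\mu})e_n(\xi_{h\mu}t)\Bigr),\\
 g_2(t)&=2\sqrt{\frac Nk}\;\frac{\hat\rho(0)}j\sum_{l=1}^ja_{j+l}(t).
\end{align*}
All frequencies of $f$ lie in $\T_H$. For a term that comes from a leaf, this is because
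\[
 \xi(b_h)+\xi_{h\mu}+\iota\cdot\lambda=\xi(\text{leaf})+(\iota_{h\mu}+\iota)\cdot\lambda .
\]
Suppose the entries of \eqref{eq:T} are distinct. Then the roots alone give $f$ a total of $kq$ coefficients of modulus $(kq)^{-1/2}$. Its coefficient vector has norm at least one, and so
\begin{align}\label{eq:test}
 \alpha(\omega,\T_H)\le\int|f|^2\,d\omega .
\end{align}

Put $g_0(t)=k^{-1/2}\sum_hb_h(t)$, so that $\E|g_0(t)|^2=1$. Given $\mb b$, the variable $g_1(t)$ has mean $g_0(t)v(t)$ and variance at most $4^{H^2}/M=1/H$, by \eqref{eq:maurey}. Given a good $\mb b$, the variable $g_2(t)$ has variance at most $9N/(kj)=9/H$ and mean
\[
 2\sqrt{N/k}\int\rho(a)a(t)\,da .
\]
By Lemma~\ref{lem:riesz}(a), the mean square difference between this expression and $g_0(t)1_{\set A}(t)$ is at most $4\cdot2^k/(kN)\le1/H$. Hence, for every $t$,
\[
 \E\bigl[|g_1(t)-g_2(t)|^2\,1_{\{\mb b\text{ good}\}}\bigr]\lesssim|v(t)-1_{\set A}(t)|^2+\frac1H .
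\]
Multiply by $\nu_y(t)$ and integrate against $\omega$. By \eqref{eq:cost}, the result is $O(\varepsilon)$. The excluded values of $\lambda$, the change of distribution, bad roots and coincidences in \eqref{eq:T} cost $O(1/H)$ in total. Now \eqref{eq:test} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Since $\alpha\le1$, we may assume that $\Lambda$ exceeds a large constant. We may also assume $m\ge s$, because $\Lambda(s,m)=\Lambda(s,s)$ for $m\le s$. Put
\[
 H_0=\max\{\lceil m/s\rceil,C\},\qquad H_{i+1}=H_i^+,\qquad J=\lfloor\Lambda/5\rfloor,
\]
with $C$ a large integer. Then $\ls H_J=\ls H_0+4J<\ls s$. So \eqref{eq:range} holds at each of the scales $H_0,\dots,H_{J-1}$, and $m<n$.

Choose one of these scales $H$ uniformly and let $\T=\T_H$. This law depends only on $n,m,s$. Given $\omega$, enlarge its support to a set $\Omega$ of exactly $m$ points. The function $u$ does not depend on the scale, so the sets $\{1/H_{i+1}\le u<1/H_i\}$ are disjoint. Lemma~\ref{lem:onescale} yields
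\[
 \E\alpha(\omega,\T)\lesssim\frac1J\sum_{i=0}^{J-1}\Bigl(\frac1{H_i}+\omega\bigl(\{1/H_{i+1}\le u<1/H_i\}\bigr)\Bigr)\le\frac2J\lesssim\frac1\Lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), average Lemma~\ref{lem:hard} over the sensors. Some realization of $\T$ has $L^{-1}\sum_l\alpha(\Omega_l,\T)\le C/\Lambda$, and enlarging it to size $s$ preserves this bound.

For (b), fix $\T$ of size $s$. The sensors violate the bound of Lemma~\ref{lem:good} independently, each with probability at most $10^{-2}$. By Hoeffding's inequality, more than $L/10$ of them do so with probability at most $e^{-L/100}$. A union bound over at most $(en/s)^s$ sets finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
For (a), take $\T$ attaining $\beta_s(\A)$. By Markov's inequality, at least $0.9L$ sensors have $\alpha(\Omega_l,\T)\le10C/\Lambda$. For each of them choose $\x_l$ supported in $\T$ with
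\[
 \|\x_l\|_2=\eta\sqrt{\Lambda/(10C)},\qquad\|\A^{(l)}\x_l\|_2\le\eta,
\]
and let $\mb e_l=-\A^{(l)}\x_l$. Give the other sensors fixed signals of the same norm on $\T$ and no error. For a sensor of the first kind, changing the signs of $\x_l$ and $\mb e_l$ leaves all data unchanged. One of the two signs gives $\|\hat\x_l-\x_l\|_2\ge\|\x_l\|_2$, and the signs can be chosen separately.

For (b), apply Theorem~\ref{thm:main}(b) with $2s$ in place of $s$. Its proof does not use the assumption $n\ge s^2$, and $\Lambda(2s,m)\le\Lambda(s,m)+2$. The matrix $\hat\X-\X$ has at most $2s$ non-zero rows, and $\|\A^{(l)}(\hat\x_l-\x_l)\|_2\le2\eta$ for all $l$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circle}]
Sections~\ref{sec:prog} and \ref{sec:good} remain valid for every $m\ge C_0s$ if $\sigma$ is uniform on $\R/\Z$ and $e_n(\cdot)$ is replaced by $e^{2\pi i(\cdot)}$. This gives the lower estimate.

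For the upper estimate we may assume that $\Lambda$ is large. Once the scale is drawn, \eqref{eq:T} is a list of at most $s$ distinct integer linear forms, evaluated at $2j+3$ independent uniform elements of $\Z_n$. The forms do not depend on $n$. Let $\T_{U,V}\subset\Z$ be obtained by evaluating them at independent uniform elements of $\{U!,2U!,\dots,V\cdot U!\}$.

Fix a multiset $\Omega\subset\R/\Z$. The group it generates is the direct sum of a finite group and a copy of $\Z^r$. For large $U$, the random frequencies are trivial on the finite part. As $V\to\infty$, their restrictions to $\Z^r$ converge in law to independent Haar characters, by Weyl's criterion. The forms take distinct values with probability tending to one.

The same limit law arises from uniform frequencies in $\Z_n$ as $n\to\infty$. To see this, send the finite part to $0$, and map $\Z^r$ to $\Z_n$ by homomorphisms whose kernels eventually miss each fixed non-zero vector. Since $\alpha$ is a bounded continuous function of the Fourier submatrix, Lemma~\ref{lem:hard} gives
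\[
 \lim_{U\to\infty}\lim_{V\to\infty}\E\alpha(\Omega,\T_{U,V})\le C/\Lambda .
\]
By dominated convergence this remains true after averaging over any distribution of $\Omega$. The infimum over fixed sets $\T$ is no larger.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With Gaussian measurements, joint recovery removes the whole cost of not knowing the support. With Fourier measurements a cost of order $\ls s$ remains, and no number of sensors removes it. The results are asymptotic in nature: $\ls s\le5$ for every realistic $s$, and we have not optimized the constants.

Three questions remain open. Our uniform guarantee uses $L\gtrsim s\log(en/s)$ sensors, and we do not know whether polylogarithmically many suffice, as they do in \cite{MP}. The decoder in Corollary~\ref{cor:rec}(b) searches over supports, and we have no polynomial-time decoder with the same error. Finally, we proved the lower bound for prime lengths and for the circle. Transforms of length $2^d$ and the Walsh--Hadamard transform would need a replacement for Lemma~\ref{lem:windows}.

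\end{document}
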